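# A Short Proof of the Optimality of Principal Axes in Reproducing Kernel Hilbert $C^*$-Modules

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component analysis (PCA) has been extended to reproducing kernel Hilbert $C^*$-modules (RKHMs), where inner products are matrix-valued. Hashimoto et al. showed that its principal axes minimize the trace of the reconstruction error. In this paper, we give a short, self-contained proof of this theorem. An orthonormal system splits the Gram matrix of the samples into two positive parts, one of low rank and one whose trace is the error. A dimension count then yields the optimal bound. The only external result we use is the spectral theorem for Hermitian matrices. We also give a short proof of the other theorem of the same paper, on the estimation of Perron-Frobenius operators.

## 1. Introduction

Kernel PCA summarizes data by a few directions in a reproducing kernel Hilbert space (Schölkopf et al., 1998). These directions are computed from a Gram matrix, and no other orthonormal system of the same size reconstructs the samples better.

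For samples composed of $m$ elements, Hashimoto et al. (2020a) extended this method to RKHMs over $\mathbb{C}^{m\times m}$. Their paper contains two theorems. Theorem 5.3, which we take as the main one, states that their principal axes minimize the trace of the matrix-valued reconstruction error. Theorem 6.1 solves a least squares problem for Perron-Frobenius operators. The PCA result reappears for matrix-valued measures (Hashimoto et al., 2020b, Proposition 6.2), and the trace problem is treated again in Hashimoto et al. (2021, Section 6.1).

However, the existing arguments first convert each competing orthonormal system into a system of ordinary vectors. The original proof does so through a QR decomposition in the module and a further change of coordinates. One can shorten it by passing to the span of the samples and using the square root of the Gram matrix, which, as we recall it, is the route of the 2021 paper. One can also pass to the Hilbert space associated with a minimal projection (Bakić & Guljaš, 2001; 2002). After either conversion, the scalar optimality theorem (Eckart & Young, 1936; Fan, 1949) must still be proved or quoted.

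In this paper, we need neither the conversion nor the scalar theorem. We use a competing system only through the Gram matrix $\mathbf{H}$ of the projected samples. This matrix has low rank and is dominated by the Gram matrix $\mathbf{G}$ of the samples. These two facts give the theorem in one chain of inequalities.

The ingredients are classical. The chain of inequalities is the usual proof of the monotonicity of eigenvalues (Weyl, 1912). The same comparison is standard for Nyström approximations (Frangella et al., 2021, Lemma 2.1), and scalar PCA was studied through residual covariance matrices by Darroch (1965) and Okamoto & Kanazawa (1968). Our contribution is the observation that this comparison applies directly to matrix-valued inner products and replaces the whole reduction.

We fix the setting in Section 2 and state the one lemma needed for the main theorem in Section 3. Sections 4 and 5 treat PCA and Perron-Frobenius operators, respectively, and Section 6 concludes. Complete proofs are collected in Appendix A.

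## 2. Backgrounds

In this section, we recall matrix-valued inner products and their Gram matrices. We write $\mathcal{A}=\mathbb{C}^{m\times m}$, and $c\ge 0$ means that the matrix $c$ is Hermitian positive semi-definite.

### 2.1. Matrix-valued inner product and RKHM

Let $\mathcal{M}$ be a right $\mathcal{A}$-module with an *$\mathcal{A}$-valued inner product*. That is, for $u,v,w\in\mathcal{M}$ and $c,d\in\mathcal{A}$:

1. $\langle u,vc+wd\rangle=\langle u,v\rangle c+\langle u,w\rangle d$,
2. $\langle v,u\rangle=\langle u,v\rangle^*$,
3. $\langle u,u\rangle\ge 0$, with $\langle u,u\rangle=0$ only for $u=0$.

We put $|u|:=\langle u,u\rangle^{1/2}$. Spans are always taken with coefficients in $\mathcal{A}$. Since $\langle uc,uc\rangle=c^*\langle u,u\rangle c$, we have

$$\langle u,u\rangle c=0\quad\Longrightarrow\quad uc=0.\tag{1}$$

The RKHM $\mathcal{M}_k$ of an $\mathcal{A}$-valued positive definite kernel $k$ is such a module. It is the completion of the span of the vectors $\phi(x)=k(\cdot,x)$, with $\langle\phi(x),\phi(y)\rangle=k(x,y)$. We use only properties 1–3, so the results below apply to every RKHM over $\mathcal{A}$.

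### 2.2. Gram matrix

For $w_1,\ldots,w_n\in\mathcal{M}$, the *Gram matrix* is the Hermitian block matrix $\mathbf{G}:=[\langle w_t,w_{t'}\rangle]_{t,t'}\in\mathbb{C}^{mn\times mn}$. We identify $\mathcal{A}^n$ with $\mathbb{C}^{mn\times m}$ and write $W=[w_1,\ldots,w_n]$ for the map $\mathbf{c}\mapsto\sum_t w_tc_t$. Then

$$\langle W\mathbf{c},W\mathbf{d}\rangle=\mathbf{c}^*\mathbf{G}\mathbf{d}.\tag{2}$$

Let $\mathrm{e}$ be the first standard basis vector of $\mathbb{C}^m$, so that $\mathrm{z}\mathrm{e}^*=[\mathrm{z},0,\ldots,0]$ for $\mathrm{z}\in\mathbb{C}^{mn}$. Taking $\mathbf{c}=\mathbf{d}=\mathrm{z}\mathrm{e}^*$ in Eq. (2) gives $(\mathrm{z}^*\mathbf{G}\mathrm{z})\,\mathrm{e}\mathrm{e}^*\ge0$. Thus, every Gram matrix is positive semi-definite.

## 3. Orthonormality with Matrix-valued Inner Products

In this section, we recall orthonormal systems and state the Pythagorean identity for them.

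**Definition 3.1 (Orthonormal system).** A family $\{q_j\}\subseteq\mathcal{M}$ is an *orthonormal system (ONS)* if $\langle q_i,q_j\rangle=0$ for $i\neq j$ and each $\langle q_j,q_j\rangle$ is a nonzero orthogonal projection.

**Lemma 3.2.** *Let $\{q_j\}$ be a finite ONS and let $Pu:=\sum_j q_j\langle q_j,u\rangle$. Then, for $u,v\in\mathcal{M}$:*

*(i) $q_j\langle q_j,q_j\rangle=q_j$,*

*(ii) $\langle q_j,v-Pv\rangle=0$,*

*(iii) $\langle u,v\rangle=\sum_j\langle q_j,u\rangle^*\langle q_j,v\rangle+\langle u-Pu,v-Pv\rangle$.*

These facts are standard, and Hashimoto et al. (2020a) also use them. We include their proof so that the argument is self-contained.

## 4. PCA with RKHMs

We describe the principal axes in Section 4.1 and state their optimality in Section 4.2.

### 4.1. Principal axes and reconstruction error

Let $w_1,\ldots,w_n\in\mathcal{M}$ be arbitrary. We write their Gram matrix as

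$$\mathbf{G}=\sum_{j=1}^l\sigma_j\mathrm{v}_j\mathrm{v}_j^*,$$

where $\sigma_1\ge\cdots\ge\sigma_l>0$ and $\mathrm{v}_1,\ldots,\mathrm{v}_l\in\mathbb{C}^{mn}$ are orthonormal. The $j$-th *principal axis* is

$$p_j:=\sigma_j^{-1/2}W[\mathrm{v}_j,0,\ldots,0]=\sigma_j^{-1/2}W(\mathrm{v}_j\mathrm{e}^*).$$

For a finite ONS $\{q_j\}$, the trace of the reconstruction error is

$$\operatorname{err}(\{q_j\}):=\operatorname{tr}\bigg(\sum_{t=1}^n\Big|w_t-\sum_jq_j\langle q_j,w_t\rangle\Big|^2\bigg).$$

### 4.2. Optimality of the principal axes

**Theorem 4.1.** *Let $1\le s\le l$. Then $\{p_j\}_{j=1}^s$ is an ONS, and each $\langle p_j,p_j\rangle$ is rank-one. Moreover, every ONS $\{q_j\}$ in $\mathcal{M}$ with $\sum_j\operatorname{rank}\langle q_j,q_j\rangle\le s$ satisfies*

$$\operatorname{err}(\{q_j\})\ \ge\ \sum_{j=s+1}^l\sigma_j\ =\ \operatorname{err}(\{p_j\}_{j=1}^s).$$

*Sketch of the proof.* Lemma 3.2 splits $\mathbf{G}$ as $\mathbf{H}+\mathbf{E}$, where both terms are positive semi-definite, $\operatorname{rank}\mathbf{H}\le s$, and $\operatorname{tr}\mathbf{E}$ is the error. Since $\mathbf{H}\le\mathbf{G}$, the $j$-th largest eigenvalue of $\mathbf{H}$ is at most $\sigma_j$. Hence $\operatorname{tr}\mathbf{H}\le\sigma_1+\cdots+\sigma_s$, and the principal axes give equality. The full proof is in Appendix A.

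Theorem 5.3 of Hashimoto et al. (2020a) is the case where $\mathcal{M}=\mathcal{M}_k$, $w_t=\phi(x_t)$, and the competing system consists of $s$ vectors with $\langle q_j,q_j\rangle$ rank-one. Theorem 4.1 also admits competing vectors of higher rank. Since the $w_t$ are arbitrary, it covers centered samples and embedded matrix-valued measures as well.

**Remark 4.2.** The original proof starts from the trace of the identity $\mathbf{G}=\mathbf{H}+\mathbf{E}$. Taking the trace at that point discards the order relation and the rank bound. That proof then uses:

- normalization, Gram-Schmidt orthonormalization and the QR decomposition $W=Q\mathbf{R}$;
- a factorization of $Q^*Q$ and a transfer of the eigenvectors to the resulting coordinates;
- the fact that the principal axes span the samples;
- a conversion of rank-one coordinates into complex vectors.

Keeping the matrix identity until the last step makes all of these unnecessary. In addition, the original calculation is written for competitors whose $j$-th vector is orthogonal to $p_1,\ldots,p_{j-1}$, so a general competitor requires a further change of basis. Our argument treats all competitors at once.

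## 5. Estimation of Perron-Frobenius Operators with RKHMs

In this section, we show that Lemma 3.2 also yields the second theorem. Nothing here is needed for Theorem 4.1.

Let $w_0,\ldots,w_T\in\mathcal{M}$, let $W_T:=[w_0,\ldots,w_{T-1}]$, and let $\mathcal{W}_T$ be the span of $w_0,\ldots,w_{T-1}$.

### 5.1. Gram-Schmidt orthonormalization

The statement of the theorem involves the following scheme, which is that of Hashimoto et al. (2020a) with threshold $\epsilon=0$. For $t=0,\ldots,T-1$, let

$$\hat q_t:=w_t-\sum_{i<t}q_i\langle q_i,w_t\rangle,\qquad b_t:=|\hat q_t|,\qquad q_t:=\hat q_t\hat b_t.\tag{3}$$

Here, $\hat b_t$ is obtained from $b_t$ by inverting its nonzero eigenvalues and leaving its zero eigenvalues unchanged.

Let $Q_T:=[q_0,\ldots,q_{T-1}]$, and let $Q_T^*u:=(\langle q_t,u\rangle)_t\in\mathcal{A}^T$. Let $\mathbf{N}$ be the block matrix whose $(i,t)$ block is $\langle q_i,w_t\rangle$ for $i<t$ and $0$ otherwise; it is $\mathbf{R}-\mathbf{B}$ in their notation. Finally, we put

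$$\hat{\mathbf{B}}:=\operatorname{diag}\{\hat b_0,\ldots,\hat b_{T-1}\},\qquad \mathbf{R}_{\mathrm{inv},T}:=\hat{\mathbf{B}}(I+\mathbf{N}\hat{\mathbf{B}})^{-1}.$$

The inverse exists because $\mathbf{N}\hat{\mathbf{B}}$ is strictly upper triangular.

**Lemma 5.1.** *The nonzero $q_t$ form an ONS that spans $\mathcal{W}_T$, and $Q_T=W_T\mathbf{R}_{\mathrm{inv},T}$.*

### 5.2. Least squares estimation

Let $K:\mathcal{W}_T\to\mathcal{M}$ be an $\mathcal{A}$-linear map with $Kw_t=w_{t+1}$ for $0\le t<T$. For an $\mathcal{A}$-linear map $\hat K:\mathcal{W}_T\to\mathcal{W}_T$, we consider the matrix-valued loss

$$J(\hat K):=\sum_{t=0}^{T-1}|\hat Kw_t-w_{t+1}|^2.$$

**Theorem 5.2.** *Let $K_0$ be the restriction of $Q_TQ_T^*KQ_TQ_T^*$ to $\mathcal{W}_T$. Then $J(\hat K)\ge J(K_0)$ for every $\hat K$, with equality only for $\hat K=K_0$. In addition,*

$$Q_T^*KQ_T=Q_T^*[w_1,\ldots,w_T]\mathbf{R}_{\mathrm{inv},T}.$$

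Taking $w_t=\phi(x_t)$ and the Perron-Frobenius operator $K$ gives Theorem 6.1 of Hashimoto et al. (2020a). The $\mathcal{A}$-linear independence assumed there guarantees that $K$ exists on $\mathcal{W}_T$, and we make no other use of it.

## 6. Conclusions

In this paper, we derived the optimality of the principal axes in RKHMs from the Pythagorean identity for Gram matrices and a dimension count. The argument requires neither orthonormalization nor a reduction to scalar PCA, and it applies to all orthonormal systems with a given bound on the total rank. The same elementary lemma gives the least squares characterization of the estimated Perron-Frobenius operator.

## Appendix A. Proofs

The first two proofs below establish the main theorem. The last two concern Section 5.

### Proof of Lemma 3.2

Applying (1) with $u=q_j$ and $c=I-\langle q_j,q_j\rangle$ gives (i). Hence

$$\langle q_j,v\rangle=\langle q_j,q_j\rangle\langle q_j,v\rangle=\langle q_j,Pv\rangle,\tag{4}$$

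which is (ii). By (ii), $\langle Pu,v-Pv\rangle=0$. Therefore,

$$\langle u-Pu,v-Pv\rangle=\langle u,v-Pv\rangle=\langle u,v\rangle-\sum_j\langle q_j,u\rangle^*\langle q_j,v\rangle,$$

which is (iii). ∎

### Proof of Theorem 4.1

First, we split the Gram matrix. Let $\{q_j\}$ be as in the statement, let $P$ be as in Lemma 3.2, and put

$$\mathbf{C}_j:=[\langle q_j,w_1\rangle,\ldots,\langle q_j,w_n\rangle]\in\mathbb{C}^{m\times mn},\qquad \mathbf{H}:=\sum_j\mathbf{C}_j^*\mathbf{C}_j\ge0.$$

By Eq. (4), $\mathbf{C}_j=\langle q_j,q_j\rangle\mathbf{C}_j$, so $\operatorname{rank}\mathbf{H}\le\sum_j\operatorname{rank}\langle q_j,q_j\rangle\le s$. By Lemma 3.2 (iii), $\mathbf{G}-\mathbf{H}$ is the Gram matrix of the residuals $w_t-Pw_t$. Thus,

$$\mathbf{H}\le\mathbf{G},\qquad \operatorname{err}(\{q_j\})=\operatorname{tr}\mathbf{G}-\operatorname{tr}\mathbf{H}.\tag{5}$$

Next, we bound $\operatorname{tr}\mathbf{H}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf{H}$, with orthonormal eigenvectors $\mathrm{y}_1,\mathrm{y}_2,\ldots$. For $j\le s$, the complex span of $\mathrm{y}_1,\ldots,\mathrm{y}_j$ has dimension $j$, so it contains a unit vector $\mathrm{z}$ orthogonal to the $j-1$ vectors $\mathrm{v}_1,\ldots,\mathrm{v}_{j-1}$. Then

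$$\lambda_j\le \mathrm{z}^*\mathbf{H}\mathrm{z}\le \mathrm{z}^*\mathbf{G}\mathrm{z}=\sum_{i=j}^l\sigma_i|\mathrm{v}_i^*\mathrm{z}|^2\le\sigma_j.$$

Since $\operatorname{rank}\mathbf{H}\le s$, we obtain $\operatorname{tr}\mathbf{H}=\sum_{j\le s}\lambda_j\le\sum_{j\le s}\sigma_j$. By Eq. (5), $\operatorname{err}(\{q_j\})\ge\sum_{j>s}\sigma_j$.

Finally, we evaluate the principal axes. By Eq. (2),

$$\langle p_i,p_j\rangle=(\sigma_i\sigma_j)^{-1/2}\,\mathrm{e}\mathrm{v}_i^*\mathbf{G}\mathrm{v}_j\mathrm{e}^*=\delta_{ij}\,\mathrm{e}\mathrm{e}^*,$$

so $\{p_j\}_{j=1}^s$ is an ONS with each $\langle p_j,p_j\rangle$ rank-one. For this system, $\mathbf{C}_j=\sigma_j^{-1/2}\mathrm{e}\mathrm{v}_j^*\mathbf{G}=\sigma_j^{1/2}\mathrm{e}\mathrm{v}_j^*$. Hence $\mathbf{H}=\sum_{j\le s}\sigma_j\mathrm{v}_j\mathrm{v}_j^*$, and Eq. (5) gives $\operatorname{err}(\{p_j\}_{j=1}^s)=\sum_{j>s}\sigma_j$. ∎

### Proof of Lemma 5.1

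The matrix $\langle q_t,q_t\rangle=\hat b_tb_t^2\hat b_t$ is the orthogonal projection onto the range of $b_t$. If the nonzero vectors among $q_0,\ldots,q_{t-1}$ form an ONS, then Lemma 3.2 (ii) shows that $\hat q_t$, and hence $q_t$, is orthogonal to them. By induction, the nonzero $q_t$ form an ONS.

Since $b_t^2(I-\hat b_tb_t)=0$, implication (1) gives $\hat q_t=q_tb_t$. Thus, by scheme (3), $w_t$ lies in the span of $q_0,\ldots,q_t$.

Conversely, scheme (3) reads $Q_T=(W_T-Q_T\mathbf{N})\hat{\mathbf{B}}$, that is, $Q_T(I+\mathbf{N}\hat{\mathbf{B}})=W_T\hat{\mathbf{B}}$. Therefore $Q_T=W_T\mathbf{R}_{\mathrm{inv},T}$, and in particular each $q_t$ lies in $\mathcal{W}_T$. ∎

### Proof of Theorem 5.2

Let $P:=Q_TQ_T^*$. By Lemmas 5.1 and 3.2, $P$ maps $\mathcal{M}$ into $\mathcal{W}_T$, it fixes each vector of $\mathcal{W}_T$, and $v-Pv$ is orthogonal to $\mathcal{W}_T$ for every $v\in\mathcal{M}$. Hence $K_0$ maps $\mathcal{W}_T$ into itself, and

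$$K_0w_t-w_{t+1}=Pw_{t+1}-w_{t+1}$$

is orthogonal to $(\hat K-K_0)w_t\in\mathcal{W}_T$. It follows that

$$J(\hat K)=J(K_0)+\sum_{t=0}^{T-1}|(\hat K-K_0)w_t|^2.$$

Each term of the sum is positive semi-definite. The sum vanishes only if $\hat Kw_t=K_0w_t$ for all $t<T$, that is, only if $\hat K=K_0$.

Finally, Lemma 5.1 and the $\mathcal{A}$-linearity of $K$ give

$$KQ_T=KW_T\mathbf{R}_{\mathrm{inv},T}=[w_1,\ldots,w_T]\mathbf{R}_{\mathrm{inv},T}.$$

Applying $Q_T^*$ yields the stated formula. ∎
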